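# Sharp exponents in the Armijo-type line search for a descent PRP conjugate gradient method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Feng and Liu proved that the descent PRP (DPRP) method of Yu and Guan is globally convergent under a backtracking line search that demands the decrease $\delta\alpha^2\|d_k\|^4$. We ask which exponents may replace 2 and 4. For the decrease $\delta\alpha^a\|d_k\|^p$ with $a>1$ and $p>0$, we prove that the method is globally convergent on all functions that are bounded below and have a Lipschitz gradient if and only if $2p>3a-1$. Otherwise it fails on a strongly convex function of two variables. For every convergent pair $(a,p)$ we find the exact exponent of the worst-case iteration complexity, the lower bound holding for a fixed, sufficiently large Lipschitz constant. The original search has complexity of order $\varepsilon^{-4}$ and can converge sublinearly on a strongly convex function. The optimal order $\varepsilon^{-2}$, and linear convergence on all strongly convex functions with a Lipschitz gradient, each hold exactly when $p=2$ and $1<a<5/3$.

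**Mathematical subject classification:** Primary: 90C30; Secondary: 65K05, 90C60.

**Key words:** DPRP method, Armijo-type line search, global convergence, worst-case complexity, linear convergence.

## 1 Introduction

We study the problem

$$\min f(x),\quad x\in R^n,$$

for a continuously differentiable function $f$ with gradient $g$. A nonlinear conjugate gradient method for it has the form

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_k=-g_k+\beta_kd_{k-1}\quad(k\ge1),\tag{1.1}$$

where $g_k=g(x_k)$. Write $y_{k-1}=g_k-g_{k-1}$ and let $\|\cdot\|$ be the Euclidean norm. The Polak-Ribière-Polyak (PRP) method takes $\beta_k=g_k^Ty_{k-1}/\|g_{k-1}\|^2$.

We first recall what is known about its convergence. Powell [1] found a nonconvex function on which it cycles. Gilbert and Nocedal [2] obtained convergence for nonnegative $\beta_k$ under the Wolfe conditions and sufficient descent, and Grippo and Lucidi [3] obtained it with a special line search. Zhang, Zhou and Li [4] proved convergence of a three-term variant with backtracking on the decrease $\delta\alpha^2\|d_k\|^2$, a type of test that goes back to [5]. Local linear convergence of that variant is shown in [6].

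Yu and Guan [7] introduced the DPRP parameter

$$\beta_k^{\rm DPRP}=\frac{g_k^Ty_{k-1}}{\|g_{k-1}\|^2}-t\,\frac{\|y_{k-1}\|^2\,g_k^Td_{k-1}}{\|g_{k-1}\|^4},\qquad t>\frac14,\tag{1.2}$$

an analogue of the parameter of Hager and Zhang [8]; see [9] for a survey. Their convergence theorem assumes that the steplengths stay away from zero. Li, Feng and Liu [10] dispensed with this assumption. One of their results is that $\liminf\|g_k\|=0$ if $\alpha_k$ is the largest $\alpha\in\{\rho,\rho^2,\dots\}$ satisfying

$$f(x_k+\alpha d_k)-f(x_k)<-\delta\alpha^a\|d_k\|^p\tag{1.3}$$

with $(a,p)=(2,4)$.

The fourth power is unusual. We ask whether it is needed and what it costs. For $a>1$ and $p>0$ put

$$\chi=2p-3a+1,\qquad E=2+\max\Big\{p-2,\ \frac{p-2}{\chi},\ \frac{2-p}{a-1}\Big\}\quad(\text{when }\chi>0).\tag{1.4}$$

For functions that are bounded below and have a Lipschitz gradient, and for all values of the other parameters of the method, we prove the following.

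- If $\chi>0$, then $\|g_k\|\to0$, and $\|g_k\|\le\varepsilon$ is reached in $O(\varepsilon^{-E})$ iterations. The exponent $E$ cannot be lowered once the Lipschitz constant is allowed to exceed a number depending only on the parameters.
- If $\chi\le0$, the iterates can converge to a nonstationary point of a strongly convex function on $R^2$.
- Convergence is linear on all strongly convex functions of the class if and only if $p=2$ and $a<5/3$. In that case $O(\varepsilon^{-2})$ function and gradient evaluations suffice, without convexity.

Table 1 lists some special cases.

| Decrease demanded | Always convergent | Worst-case iterations | Always linear if strongly convex |
|---|---|---|---|
| $\delta\alpha^2\lVert d\rVert^p$, $p\le5/2$ | no | – | no |
| $\delta\alpha^2\lVert d\rVert^3$ | yes | $\Theta(\varepsilon^{-3})$ | no |
| $\delta\alpha^2\lVert d\rVert^4$, as in [10] | yes | $\Theta(\varepsilon^{-4})$ | no |
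| $\delta\alpha^a\lVert d\rVert^2$, $1<a<5/3$ | yes | $\Theta(\varepsilon^{-2})$ | yes |

Table 1 – The DPRP method under the line search (1.3).

Complexity bounds for other nonlinear conjugate gradient methods were given by Chan–Renous-Legoubin and Royer [11] and by Neumaier, Kimiaei and Azmi [12]. Those methods control the directions by restarts, which are not used here. The order $\varepsilon^{-2}$ is the best possible for first-order methods when the dimension is unrestricted [13]. We know of no earlier sharp convergence condition or complexity bound for the DPRP method under (1.3).

Section 2 states the algorithm. Section 3 contains the convergence theorems, and Section 4 shows that $E$ is exact. The strongly convex examples are built in Section 5.

## 2 Algorithm

As in [8, 10], we truncate (1.2) from below and use

$$\beta_k=\max\Big\{\beta_k^{\rm DPRP},\ \frac{-1}{\|d_{k-1}\|\min\{\eta,\|g_{k-1}\|\}}\Big\},\qquad\eta>0.\tag{2.1}$$

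We need only that $\beta_k$ lies between $0$ and $\beta_k^{\rm DPRP}$, and equals $\beta_k^{\rm DPRP}$ when the latter is nonnegative. All our results therefore hold for the untruncated method too. The following lemma is from [7, 10].

**Lemma 2.1.** *Let $\kappa=1-1/(4t)$. The directions given by (1.1) and (2.1) satisfy $g_k^Td_k\le-\kappa\|g_k\|^2$.*

**Proof.** The case $k=0$ is clear. For $k\ge1$ put $v=g_k^Td_{k-1}/\|g_{k-1}\|^2$. Then

$$\beta_k^{\rm DPRP}g_k^Td_{k-1}=v\,g_k^Ty_{k-1}-tv^2\|y_{k-1}\|^2\le\|g_k\|^2/(4t),$$

and the same bound follows for $\beta_kg_k^Td_{k-1}$. □

**Algorithm 2.2.**

**Step 0.** Choose $t>1/4$, $\eta>0$, $\delta>0$, $\rho\in(0,1)$, $a>1$, $p>0$ and $x_0\in R^n$. Put $k=0$.

**Step 1.** If $g_k=0$, stop.

**Step 2.** Form $d_k$ from (1.1) and (2.1).

**Step 3.** Let $\alpha_k$ be the largest $\alpha\in\{\rho,\rho^2,\dots\}$ satisfying (1.3).

**Step 4.** Put $x_{k+1}=x_k+\alpha_kd_k$, increase $k$ by one and return to Step 1.

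Step 3 is finite by Lemma 2.1, because $a>1$. Let $N(\varepsilon)$ be the first index $k$ with $\|g_k\|\le\varepsilon$. We write

$$m=a-1,\qquad b=p-a,$$

$$G_k=\|g_k\|,\quad D_k=\|d_k\|,\quad R_k=D_k/G_k,\quad u_k=d_k/D_k,\quad s_k=\alpha_kD_k .$$

Then $\chi=2b-m$, so $\chi>0$ implies $b>0$. Also $\alpha_k^aD_k^p=s_k^aD_k^b$, $R_0=1$, and $R_k\ge\kappa$ by Lemma 2.1. The notation $X\asymp Y$ means that $X/Y$ lies between two positive constants.

The next lemma describes the method on a line. Put $P(z)=1-z+tz^2$, and note that $P(z)\ge(t-\frac14)z^2$.

**Lemma 2.3.** *Suppose that $g_k=-G_ku_k$ and $g_{k+1}=-G_{k+1}u_k$, and let $z_k=R_k(G_k-G_{k+1})/G_k$. If $P(z_k)\ge1$, then $d_{k+1}=G_{k+1}P(z_k)u_k$.*

**Proof.** Substitution in (1.2) gives $\beta_{k+1}^{\rm DPRP}D_k=G_{k+1}(P(z_k)-1)\ge0$. Hence the truncation is inactive, and (1.1) gives the formula. □

## 3 Convergence of Algorithm 2.2 when $2p>3a-1$

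Throughout this section $\chi>0$, and we make the following assumption.

**Assumption 3.1.** *The function $f$ is bounded below, and $\|g(x)-g(y)\|\le L\|x-y\|$ for all $x,y\in R^n$.*

This covers the setting of [10], where $\Omega=\{x:f(x)\le f(x_0)\}$ is bounded and $g$ is Lipschitz on a neighborhood $U$ of $\Omega$. Indeed, take a smooth $\varphi:R^n\to[0,1]$ with compact support in $U$ and with $\varphi=1$ near $\Omega$. The function $\varphi f+(1-\varphi)f(x_0)$ satisfies Assumption 3.1. It produces the same iterates as $f$, since trial points outside $\Omega$ are rejected for both functions.

Let $f^*=\inf f$. The letters $c,C$ denote positive constants that depend only on $L$, on an upper bound for $f(x_0)-f^*$, and on $t,\delta,\rho,a,p$. In particular $G_k^2\le2L(f(x_k)-f^*)\le C$. Put

$$\Delta_k=f(x_k)-f(x_{k+1}),\qquad\sigma_k=s_k/G_k,\qquad H_k=G_k^{p-2},\qquad w_k=\Delta_k/G_k^E .$$

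We drop the index $k$ when only one iteration is involved.

**Lemma 3.2.** *Every iteration satisfies*

$$\delta H\sigma^aR^b\le\Delta/G^2,\tag{3.1}$$

$$\delta H\sigma^mR^b\le1+L\sigma/2,\tag{3.2}$$

$$\max\{\sigma,\ H\sigma^mR^b\}\ge c/R.\tag{3.3}$$

*If $g_{k+1}\ne0$, then also*

$$R_{k+1}\le C(1+\sigma_k^2R_k^2).\tag{3.4}$$

**Proof.** Inequality (3.1) follows from (1.3). Together with $\Delta\le Gs+Ls^2/2$ it gives (3.2).

If $\alpha_k=\rho$, then $\sigma=\rho R\ge\rho\kappa^2/R$. Otherwise the trial $\alpha'=\alpha_k/\rho$ was rejected, and Lemma 2.1 gives

$$-\delta\alpha'^aD^p\le-\kappa\alpha'G^2+L\alpha'^2D^2/2 .$$

Dividing by $\alpha'DG$, we get $\kappa/R\le L\sigma/(2\rho)+\delta\rho^{-m}H\sigma^mR^b$. This proves (3.3).

Finally, $\|y_k\|\le Ls$ and $D_{k+1}\le G_{k+1}+|\beta_{k+1}^{\rm DPRP}|D$ give $R_{k+1}\le1+L\sigma R+tL^2\sigma^2R^2$, which implies (3.4). □

The key estimate says that an iteration which decreases $f$ by much less than $G_k^E$ must reduce $R_k$ by a fixed factor.

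**Lemma 3.3.** *Let $\nu=\max\{a,p/m\}$. Then*

$$w_k\ge cR_k^{-\nu},\tag{3.5}$$

*and, if $g_{k+1}\ne0$,*

$$1+\log(R_{k+1}/R_k)\le Cw_k.\tag{3.6}$$

**Proof.** Since $G\le C$, the definition of $E$ and (3.1) give

$$H\sigma^aR^b\le Cw\min\{H,\ H^{1/\chi},\ H^{-1/m}\}.\tag{3.7}$$

Consider the two alternatives in (3.3). If $\sigma\ge c/R$, then (3.7) gives $w\ge cR^{b-a}\ge cR^{-a}$. If $H\sigma^mR^b\ge c/R$, then $\sigma\ge cH^{-1/m}R^{-(b+1)/m}$, and so

$$H\sigma^aR^b\ge c\sigma/R\ge cH^{-1/m}R^{-p/m}.$$

Now (3.7) gives $w\ge cR^{-p/m}$. Since $R\ge\kappa$, (3.5) follows in both cases.

Next we bound $V=\sigma^2R$ by a positive power of $w$. Note that $\sigma^aR^b=V^{a/2}R^{(\chi-1)/2}$.

*Case 1: $\sigma\ge1$.* By (3.7),

$$w\ge c\sigma^aR^b\ge c(\sigma R)^{\min\{a,b\}},\tag{3.8}$$

and $V\le(\sigma R)^2/\kappa$.

*Case 2: $\sigma<1$ and $\chi\ge1$.* Here (3.7) gives $V^{a/2}\le Cw$ at once.

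*Case 3: $\sigma<1$ and $\chi<1$.* By (3.2), $HV^{m/2}R^{\chi/2}\le C$. Hence $R^{(\chi-1)/2}\ge c(HV^{m/2})^{(1-\chi)/\chi}$, and

$$H\sigma^aR^b\ge cH^{1/\chi}V^{a/2+m(1-\chi)/(2\chi)}=cH^{1/\chi}V^{b/\chi}.$$

So (3.7) gives $V^{b/\chi}\le Cw$.

By (3.4), (3.5) and the three cases, there are $\gamma_1,\gamma_2>0$, depending only on $a$ and $p$, such that

$$R_{k+1}/R_k\le C(1/R+V)\le C\max\{w^{\gamma_1},w^{\gamma_2}\}.$$

One plus the logarithm of the right side is negative for small $w$ and grows logarithmically for large $w$. It is therefore at most a constant multiple of $w$ for all $w>0$. □

**Theorem 3.4.** *Let Assumption 3.1 hold and let $2p>3a-1$. Then*

$$N(\varepsilon)\le C\varepsilon^{-E}\qquad(0<\varepsilon\le1).$$

*Moreover, either Algorithm 2.2 stops at a stationary point or $\lim_{k\to\infty}\|g_k\|=0$.*

**Proof.** Suppose that $G_k,\dots,G_l>\varepsilon$. Summing (3.6), we obtain

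$$l-k\le\log(R_k/\kappa)+C(f(x_k)-f^*)\varepsilon^{-E}.\tag{3.9}$$

With $k=0$ this is the first claim.

Now suppose that the algorithm does not stop and that $G_k\ge2\gamma>0$ for infinitely many $k$. For such a $k$, (3.9) shows that there is a first $l>k$ with $G_l\le\gamma$. Since $\Delta_j\to0$, (3.6) gives $R_{j+1}\le R_j/2$ for $k\le j<l$, once $k$ is large. As $R_l\ge\kappa$, it follows that $D_j\ge\gamma\kappa2^{l-j}$ for these $j$. Using $\delta s_j^aD_j^b\le\Delta_j$, we get

$$\gamma\le G_k-G_l\le L\sum_{j=k}^{l-1}s_j\le L\sup_{j\ge k}(\Delta_j/\delta)^{1/a}\sum_{i\ge1}(\gamma\kappa2^i)^{-b/a}.$$

The right side tends to zero as $k\to\infty$, a contradiction. □

By (1.4), $E=2$ exactly when $p=2$, and then $\chi>0$ means $a<5/3$. In this range we can also bound the cost of backtracking.

**Theorem 3.5.** *Let Assumption 3.1 hold, and let $p=2$ and $1<a<5/3$.*

(i) *For $0<\varepsilon\le1$, Algorithm 2.2 reaches $\|g_k\|\le\varepsilon$ with at most $C\varepsilon^{-2}$ function and gradient evaluations.*

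(ii) *Suppose also that $\|g(x)\|^2\ge2\mu(f(x)-f^*)$ for some $\mu>0$ and all $x$, as is the case for strongly convex $f$. Then $\inf_k\alpha_k>0$, and $f(x_k)-f^*$ tends to zero Q-linearly.*

**Proof.** Here $H=1$ and $E=2$. Put $r_k=\log(R_k/\kappa)\ge0$. Since $\alpha_k=\sigma_k/R_k$, (3.3) gives

$$\log(1/\alpha_k)\le C(1+r_k).\tag{3.10}$$

If $\sigma<1$, then (3.2) gives $\sigma^2R^2\le CR^{2-2b/m}=CR^{1-\chi/m}$. If $\sigma\ge1$, then (3.8) bounds $\sigma R$ by a power of $w$. With $\theta=\max\{0,1-\chi/m\}<1$, (3.4) yields in both cases

$$r_{k+1}\le\theta r_k+C(1+w_k).\tag{3.11}$$

Let $N=N(\varepsilon)$. Both $N$ and $\sum_{k<N}w_k$ are at most $C\varepsilon^{-2}$. Summing (3.11), we get $\sum_{k<N}r_k\le C\varepsilon^{-2}$. Iteration $k$ uses one gradient and $\log\alpha_k/\log\rho$ function values, so (i) follows from (3.10).

Under the hypothesis of (ii), $w_k\le1/(2\mu)$. By (3.11) the sequence $r_k$ is bounded, and (3.10) gives $\inf\alpha_k>0$. By (3.5), $w_k\ge w_*$ for some $w_*>0$. Therefore $\Delta_k\ge2\mu w_*(f(x_k)-f^*)$, which is Q-linear convergence. □

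Thus, in the situation of (ii), the lower bound on the steplengths that was assumed in [7] is a consequence of the line search.

## 4 Sharpness of the complexity bound

The examples in this section are univariate. In the main case we prescribe the iterates and then interpolate, as Cartis, Gould and Toint [14] did for steepest descent. Constants depend only on $t,\delta,\rho,a,p$.

**Theorem 4.1.** *Fix the parameters of Algorithm 2.2 with $2p>3a-1$. There are $L_0,c>0$ with the following property. For every sufficiently small $\varepsilon>0$, some coercive $f:R\to R$ with $L_0$-Lipschitz derivative and $f(0)-f^*\le2$ has $N(\varepsilon)\ge c\varepsilon^{-E}$ from $x_0=0$.*

**Proof.** In each case we define $f'$ on an interval $[0,X]$ and extend it continuously with slope 1 on both sides.

*Case 1: $p\le2$, so that $E=2+(2-p)/m$.* Put $\gamma=2\varepsilon$, $X=1/\gamma$ and $f'=-\gamma$ on $[0,X]$. Then $f(0)-f^*=1+\gamma^2/2$. While $x_k\le X$ we have $d_k=\gamma$. An accepted step satisfies $\delta\alpha_k^a\gamma^p<\alpha_k\gamma^2$, so $s_k\le C\gamma^{1+(2-p)/m}$. Leaving $[0,X]$ takes at least $c\gamma^{-E}$ iterations.

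*Case 2: $p>2$ and $\chi\ge1$, so that $E=p$.* Put $\gamma=2\varepsilon$, $\omega=2\delta\rho^m\gamma^{p-2}<1$, $N=\lfloor1/(2\delta\rho^a\gamma^p)\rfloor$ and $X=N\rho\gamma$. On $[0,X]$ let

$$f'(x)=-\gamma\Big(\omega+(1-\omega)\cos\frac{2\pi x}{\rho\gamma}\Big).$$

Then $f'$ is $(2\pi/\rho)$-Lipschitz and $f(0)-f^*\le1+O(\gamma^2)$. At the points $k\rho\gamma$ the derivative is $-\gamma$, and between consecutive points $f$ decreases by $2\delta\rho^a\gamma^p$. Hence the first trial is accepted at each of the first $N$ iterations, $x_k=k\rho\gamma$ for $k\le N$, and $N(\varepsilon)>N$.

*Case 3: $p>2$ and $\chi<1$, so that $E=2+(p-2)/\chi$.* We keep $G_k$ near a small number $\gamma$, and use small oscillations of $G_k$ to keep $D_k$ large. Choose $\omega\in(0,\frac12)$ with $\rho^{m/2}<1-\omega$; then $1+\omega<\rho^{-m/2}$. Put

$$Q=\rho^{-m/(p-1)},\qquad A=\Big(\frac{32Q}{t-1/4}\Big)^{1/2},\qquad\bar S=\max\{2,(A/\omega)^2\}.$$

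*The steps.* For integers $j$ define $T_j$ by

$$\delta\rho^{jm}T_j^{p-1}=\rho^{m/2}\gamma,\tag{4.1}$$

so that $T_{j+1}=QT_j$. Let $I$ be the least integer with $T_I\ge\bar S\gamma$, and $J$ the greatest integer with $T_J\le\gamma^{1-2(p-2)/\chi}$. Since $T_1\asymp\gamma^{1/(p-1)}$, for small $\gamma$ we have $I\le1\le J$ and $J-I=O(\log(1/\gamma))$. For $k\ge1$ prescribe

$$j(k)=\min\{I+k-1,J\},\qquad D_k=T_{j(k)},\qquad\alpha_k=\rho^{\max\{j(k),1\}},$$

and put $S_k=D_k/\gamma\ge\bar S$. If $j(k)\le0$, then $s_k=\rho\gamma S_k$. If $j(k)\ge1$, then (4.1) gives

$$\big(s_kS_k^{1/2}/\gamma\big)^m=\rho^{m/2}\delta^{-1}\big(\gamma^{p-2}S_k^{\chi/2}\big)^{-1}.$$

By the choice of $J$ it follows that

$$s_k\ge c\gamma S_k^{-1/2}\quad(k\ge1),\qquad s_*:=\rho^JT_J\asymp\gamma^{1+(p-2)/\chi}.\tag{4.2}$$

*The gradients.* Put $G_1=\gamma$. Given $G_k$ with $|G_k-\gamma|\le\omega\gamma$, consider

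$$\Psi(v)=(G_k+v)\,P(-D_kv/G_k^2).$$

Let $v^*=\pm A\gamma S_k^{-1/2}$, with the plus sign if $G_k\le\gamma$ and the minus sign otherwise. Since $|v^*|\le\omega\gamma$, we have $|G_k+v-\gamma|\le\omega\gamma$ for all $v$ between $0$ and $v^*$. Moreover $\Psi(0)<2\gamma\le D_{k+1}$, while

$$\Psi(v^*)\ge\frac\gamma2\Big(t-\frac14\Big)\frac{A^2S_k}{16}=QD_k\ge D_{k+1}.$$

Choose $v$ between $0$ and $v^*$ with $\Psi(v)=D_{k+1}$, and put $G_{k+1}=G_k+v$. By (4.2), $|G_{k+1}-G_k|\le Cs_k$.

For the first iteration, let $z<0$ solve $P(z)=S_1$, and put $G_0=D_0=\gamma/(1-z)$ and $\alpha_0=\rho$. Since $S_1<Q\bar S$, there is a constant $C_0\ge2$ with $\gamma/C_0<G_0<\gamma$. In particular $|G_1-G_0|\le Cs_0$. Take $\gamma=C_0\varepsilon$. Then $G_k>\varepsilon$ for all $k$.

*The function.* Put $x_k=s_0+\dots+s_{k-1}$, $N=J-I+1+\lfloor1/(2\gamma s_*)\rfloor$ and $X=x_N$. Since $\rho Q<1$, each of the first $J-I+1$ steps has length at most $T_1$. The others have length $s_*$. Hence $X\le1/\gamma$ for small $\gamma$. Let $f'$ be the piecewise affine function on $[0,X]$ with $f'(x_k)=-G_k$. Its Lipschitz constant is bounded independently of $\gamma$, and $f(0)-f^*\le1+\omega+O(\gamma^2)\le2$.

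It remains to check that the algorithm generates $x_0,\dots,x_N$. The directions are the prescribed ones by Lemma 2.3. Condition (1.3) says that the mean of $-f'$ over the trial step exceeds $\delta\alpha^mD_k^{p-1}$.

For $k=0$ the trial $\rho$ is accepted, because $\delta\rho^mG_0^{p-1}<G_0$ for small $\gamma$. For $1\le k<N$ we have $\delta\alpha_k^mD_k^{p-1}\le\rho^{m/2}\gamma<(1-\omega)\gamma$, so $\alpha_k$ is accepted. Any larger trial has $\delta\alpha^mD_k^{p-1}\ge\rho^{-m/2}\gamma>(1+\omega)\gamma$. It is rejected, because $-f'\le(1+\omega)\gamma$ on $[0,\infty)$.

Thus $N(\varepsilon)>N\ge c\gamma^{-E}$ by (4.2). □

## 5 Failure and slow convergence on strongly convex functions

We now work in $R^2$ and write $v^{(1)},v^{(2)}$ for the components of a vector $v$. The directions depend only on the gradients. So we can choose the gradients first, the steplengths next, and the function last.

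The first two iterations serve to make the direction long. Let $K$ be large and $B=1/2+t/4$. Put

$$g_0=(-2,0),\qquad g_1=(-1,-K).$$

Then $d_0=(2,0)$ and $d_1=(B(K^2+1),K)$, so

$$u_1=\big(1+O(K^{-2}),\ 1/(BK)+O(K^{-3})\big).$$

Let $g_2$ be either $(-1,1)$ or $-u_1$. In both cases $y_1=(0,K)+O(1)$ and $-g_2^Td_1=BK^2+O(K)$. Therefore

$$\beta_2\to tB,\qquad D_2/K^2\to tB^2\qquad(K\to\infty).\tag{5.1}$$

The later gradients will be nonzero vectors of the form

$$g_{k+1}=g_k+\tau_ku_k,\qquad\tau_k>0\quad(k\ge2).\tag{5.2}$$

We also put $\tau_1=1/(2B)<1$, and $\bar e_k=\tau_k/2-g_{k+1}^Tu_k$ for $k\ge1$. The line search will be represented by the inequality

$$\delta\alpha^mD_k^{p-1}<\bar e_k.\tag{5.3}$$

**Lemma 5.1.** *Let $K$ exceed a constant depending only on $t$. Let the $g_k$ be as above, and let the $d_k$ be given by (1.1) and (2.1). Suppose that numbers $\alpha_k\in\{\rho,\rho^2,\dots\}$, $k\ge1$, satisfy (5.3), and that the following hold for $k\ge1$.*

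(a) $\|u_k-u_1\|\le K^{-3/2}$.

(b) *$\sum s_k<\infty$, and $\tau_k/s_k$ lies between two positive numbers independent of $k$.*

(c) *If $\alpha_k<\rho$ and $\alpha_k/\rho$ also satisfies (5.3), then $\bar e_k\le2\tau_k$ and $\sum_{j>k}s_j\le(1-\rho)s_k/(4\rho)$.*

*Then there are a strongly convex $f:R^2\to R$ with Lipschitz gradient and a point $x_0$ for which Algorithm 2.2 produces these gradients and steplengths.*

**Proof.** We first treat the iterations with $k\ge1$. Put $x_1=0$ and $x_{k+1}=x_k+s_ku_k$. By (b), $x_k$ has a limit $x_\infty$. By (a), $u_k^{(1)}\ge1/2$ and $u_k^{(2)}>0$.

Let $\hat g_1=g_2-\tau_1u_1$, and $\hat g_k=g_k$ for $k\ge2$. For $i=1,2$, let $\phi_i'$ be the continuous function that equals $\hat g_k^{(i)}$ at $x_k^{(i)}$ for $k\ge1$, is affine between these points, and has slope 1 outside $[0,x_\infty^{(i)}]$. Its slope on the $k$th interval is $\tau_k/s_k$. By (b),

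$$\Phi(x)=\phi_1(x^{(1)})+\phi_2(x^{(2)})$$

is strongly convex with Lipschitz gradient. The gradient is affine on $[x_k,x_{k+1}]$, so $\Phi(x_k)-\Phi(x_{k+1})=\bar e_ks_k$. For $M>0$, and with $r_+=\max\{r,0\}$, put

$$F(x)=\Phi(x)+M\big(x^{(1)}-x_\infty^{(1)}\big)_+^2,\qquad\psi_k(\alpha)=F(x_k+\alpha d_k)-F(x_k)+\delta\alpha^aD_k^p .$$

We claim that, for large $M$ and all $k\ge1$,

$$\psi_k(\alpha_k)<0,\qquad\text{and}\qquad\psi_k(\alpha_k/\rho)>0\ \text{ if }\alpha_k<\rho.\tag{5.4}$$

The first inequality is (5.3). For the second, let $\tilde x=x_k+s_ku_k/\rho$. Strict convexity gives $\Phi(\tilde x)-\Phi(x_k)>-\bar e_ks_k/\rho$. This suffices if $\alpha_k/\rho$ violates (5.3). Otherwise (c) gives

$$\tilde x^{(1)}-x_\infty^{(1)}\ge\frac{(1-\rho)s_k}{2\rho}-\sum_{j>k}s_j\ge\frac{(1-\rho)s_k}{4\rho},\qquad\bar e_ks_k\le2s_k^2\sup_j\frac{\tau_j}{s_j}.$$

So one value of $M$ works for all $k$, and (5.4) is proved.

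Next we add the point $x_0$ and correct the gradients at $x_0$ and $x_1$. Put $n_1=g_1-\hat g_1=(\tau_1+o(1),-K+O(1))$. As $K\to\infty$, (a) gives, uniformly in $k$,

$$n_1^Tu_0\to\tau_1,\qquad n_1^Tu_k\to-\tau_1\ \ (k\ge1),$$

$$\hat g_1^Tu_0\to-1-\tau_1,\qquad(g_0-\hat g_1)^Tu_k\to\tau_1-1\ \ (k\ge0).$$

For large $K$, these quantities have the signs of their limits and are bounded away from zero. Put $x_0=-\alpha_0d_0$ and $n_0=g_0-\nabla F(x_0)$. Since $\nabla F(0)=\hat g_1$ and $a>1$, a sufficiently small $\alpha_0\in\{\rho,\rho^2,\dots\}$ gives $\psi_0(\alpha_0)<0$ and $n_0^Tu_k<0$ for all $k\ge0$. Consequently

$$\sup_{k\ne i}\ n_i^T(x_k-x_i)<0\qquad(i=0,1).$$

For $\xi>0$ define

$$f(x)=F(x)+\frac1{2\xi}\sum_{i=0}^1\big(\xi+n_i^T(x-x_i)\big)_+^2 .$$

This function is strongly convex with Lipschitz gradient, and $f\ge F$. For small $\xi$, the $i$th added term vanishes near every $x_k$ with $k\ne i$. At $x_i$ it has value $\xi/2$ and gradient $n_i$. Hence $\nabla f(x_k)=g_k$ for all $k\ge0$.

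Now replace $F$ by $f$ in $\psi_k$. Then (5.4) persists for $k\ge2$, and for $k=1$ when $\xi$ is small. It also holds for $k=0$ when $\xi$ is small. Indeed, $\psi_0(\alpha_0)$ is unchanged, and $\psi_0(\alpha_0/\rho)\to\infty$ as $\xi\to0$ because $n_1^Tu_0>0$.

Each $\psi_k$ is convex and vanishes at $0$. So every trial larger than $\alpha_k$ is rejected, and Step 3 returns $\alpha_k$. □

**Theorem 5.2.** *Fix the parameters of Algorithm 2.2 with $2p\le3a-1$. There are a strongly convex $f:R^2\to R$ with Lipschitz gradient and a starting point for which $x_k$ converges and $\|g_k\|\ge1$ for all $k$.*

**Proof.** Take $g_2=(-1,1)$ and $q=(1-\rho)/16$. Constants $\lambda\ge1$ and $\Gamma\ge2$, independent of $K$, are chosen below, and $\Lambda=128\Gamma/q$. For $k\ge2$ use (5.2) with

$$e_k=-g_k^Tu_k,\qquad h_k=\big(e_kD_k^{-b}/\delta\big)^{1/m},\qquad\ell_k=\min\{e_k,\lambda h_k\},\qquad\tau_k=(1-q)\ell_k .$$

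Then $-g_{k+1}^Tu_k=e_k-\tau_k\ge qe_k$. By induction and Lemma 2.1, $g_k\ne0$ and $e_k>0$ for all $k\ge2$. Also $G_{k+1}^2=G_k^2-\tau_k(2e_k-\tau_k)$, so $e_k\le G_k\le\sqrt2$. Put

$$W_k=\ell_k^2e_kD_k=\min\big\{e_k^3D_k,\ \lambda^2\delta^{-2/m}e_k^{1+2/m}D_k^{-\chi/m}\big\}.\tag{5.5}$$

*Growth of the directions.* Suppose that $W_k\ge\Lambda$. Then $t\tau_kD_k/G_k^2\ge\ell_kD_k/16\ge W_k/32\ge2$, and hence

$$\beta_{k+1}^{\rm DPRP}=\frac{\tau_k(e_k-\tau_k)}{G_k^2}\Big(\frac{t\tau_kD_k}{G_k^2}-1\Big)\ge\frac{t\tau_k^2(e_k-\tau_k)D_k}{2G_k^4}\ge\frac{qW_k}{128}\ge\Gamma .$$

From (1.1) we get

$$\beta_{k+1}D_k\le u_k^Td_{k+1}\le D_{k+1}\le\beta_{k+1}D_k+G_{k+1},$$

$$e_{k+1}D_{k+1}=G_{k+1}^2+\beta_{k+1}D_k(e_k-\tau_k).$$

Since $G_{k+1}\ge e_k-\tau_k$, these relations give

$$D_{k+1}\ge\Gamma D_k,\qquad qe_k\le e_k-\tau_k\le e_{k+1}\le e_k-\tau_k+2/D_{k+1}.\tag{5.6}$$

We show that $W_k\ge\Lambda$ for all $k\ge2$ when $K$ is large. By (5.1), $e_2\to1$ and $D_2\to\infty$ as $K\to\infty$.

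If $\chi<0$, take $\lambda=1$, and take $\Gamma$ so large that $q^3\Gamma\ge1$ and $q^{1+2/m}\Gamma^{-\chi/m}\ge1$. For large $K$ we have $W_2\ge\Lambda$. By (5.5) and (5.6), $W_k\ge\Lambda$ implies $W_{k+1}\ge W_k$.

If $\chi=0$, take $\Gamma=2$, and take $\lambda$ so large that $\lambda^2\delta^{-2/m}2^{-1-2/m}\ge\Lambda$. By (5.5) it suffices to have $e_k\ge1/2$ and $D_k\ge8\Lambda$. Both hold at $k=2$ for large $K$. If they hold up to $k$, then (5.6) and $b=m/2$ give $D_{k+1}\ge8\Lambda$ and

$$e_{k+1}\ge e_2-\sum_{j=2}^k\lambda h_j\ge e_2-4\lambda(2/\delta)^{1/m}D_2^{-1/2}.$$

The last expression does not depend on $k$ and is at least $1/2$ for large $K$.

Thus (5.6) holds for all $k\ge2$, and all the $\beta_k$ are positive. As in [2, Lemma 4.1], positivity gives $\|u_k-u_{k-1}\|\le2G_k/D_k$. Therefore $\|u_k-u_1\|\le6/D_2$, and (5.1) yields condition (a) of Lemma 5.1. In particular $u_k^{(2)}>0$ for $k\ge1$, so $g_k^{(2)}\ge1$ for $k\ge2$. Hence $G_k\ge1$ for all $k$.

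*The steplengths.* Let $\alpha_1$ be the largest element of $\{\rho,\rho^2,\dots\}$ satisfying (5.3). For $k\ge2$, let $\alpha_k$ be the largest element satisfying both (5.3) and $\lambda\alpha D_k\le e_k$. For large $K$ the second condition forces $\alpha_k<\rho$. Since $e_k/2\le\bar e_k=e_k-\tau_k/2\le e_k$, the two conditions and the maximality of $\alpha_k$ give

$$2^{-1/m}\rho\,\ell_k/\lambda\le s_k\le\ell_k/\lambda\le2\tau_k/\lambda .$$

Summing the last inequality of (5.6), and using $2/D_k\le2e_k^3/\Lambda\le qe_k$, we get

$$\sum_{j>k}\tau_j\le e_k-\tau_k+2/D_k\le e_k-\tau_k+qe_k.\tag{5.7}$$

These bounds prove (b).

Condition (c) is void for $k=1$. Suppose that $k\ge2$ and that $\alpha_k/\rho$ satisfies (5.3). Then $e_k/\lambda<s_k/\rho<h_k$, so $\ell_k=e_k$. Hence $\bar e_k\le2\tau_k$, and (5.7) gives

$$\sum_{j>k}s_j\le\frac{4qe_k}{\lambda}<\frac{(1-\rho)s_k}{4\rho}.$$

So (c) holds, and Lemma 5.1 completes the proof. □

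The same lemma shows that convergence can be slow when it does occur.

**Theorem 5.3.** *Fix the parameters of Algorithm 2.2 with $2p>3a-1$ and $p>2$. There are a strongly convex $f:R^2\to R$ with Lipschitz gradient and a starting point for which*

$$\|g_k\|\asymp k^{-\chi/(p-2)}\qquad(k\to\infty).$$

*For the line search of [10] this rate is $k^{-3/2}$.*

**Proof.** Put $\zeta=\chi/(p-2)$ and take $g_2=-u_1$. Then $u_2=u_1$ and $G_2=1$, and $R_2\to\infty$ as $K\to\infty$. Prescribe

$$R_k=\frac{(k+k_0)^2}{t\zeta^2}\qquad(k\ge2),$$

where the real number $k_0>0$ is determined by $R_2$. Let $z_k$ be the positive root of $P(z)=R_{k+1}$. Then $z_k=(R_{k+1}/t)^{1/2}+O(1)$, and

$$\theta_k:=\frac{z_k}{R_k}=\frac{\zeta}{k+k_0}+O\big((k+k_0)^{-2}\big)$$

uniformly in $K$. Fix $K$ so large that Lemma 5.1 applies and all the $\theta_k$ lie in $(0,1)$.

Use (5.2) with $\tau_k=\theta_kG_k$. By Lemma 2.3 and induction, $u_k=u_1$, $g_k=-G_ku_1$, and $D_k/G_k$ has the prescribed value for all $k\ge2$. Since $G_{k+1}=(1-\theta_k)G_k$, we have $G_k\asymp k^{-\zeta}$, $\tau_k\asymp G_k/k$ and $\bar e_k\asymp G_k$.

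For $k\ge1$ let $\alpha_k$ be the largest element of $\{\rho,\rho^2,\dots\}$ satisfying (5.3). We have

$$\big(\bar e_kD_k^{1-p}\big)^{1/m}\asymp\big(G_k^{2-p}R_k^{1-p}\big)^{1/m}\asymp k^{(\chi-2p+2)/m}=k^{-3}.$$

Hence $\alpha_k\asymp k^{-3}$ and $s_k=\alpha_kR_kG_k\asymp G_k/k\asymp\tau_k$. Conditions (a) and (b) of Lemma 5.1 hold, and (c) is void. □

**Corollary 5.4.** *Fix the parameters of Algorithm 2.2. The following are equivalent.*

(i) *For every strongly convex function with Lipschitz gradient and every starting point, the algorithm stops or $\|g_k\|\to0$ R-linearly.*

(ii) *$p=2$ and $1<a<5/3$.*

**Proof.** Theorem 3.5 and $G_k^2\le2L(f(x_k)-f^*)$ show that (ii) implies (i).

Conversely, by Theorems 5.2 and 5.3, (i) requires $\chi>0$ and $p\le2$. Suppose that $p<2$, and let $f(x)=\|x\|^2/2$. Convexity gives $\delta s_k^aD_k^b\le G_ks_k$. Since $b>0$ and $D_k\ge\kappa G_k$, we obtain

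$$0\le G_k-G_{k+1}\le s_k\le(\delta\kappa^b)^{-1/m}G_k^{1+(2-p)/m}.$$

From a small $x_0\ne0$ the algorithm therefore never stops. By Theorem 3.4, $G_k\to0$, and so $G_{k+1}/G_k\to1$. This contradicts (i). Hence $p=2$, and $\chi>0$ gives $a<5/3$. □

## 6 Conclusion

For functions that are bounded below and have a Lipschitz gradient, the DPRP method with the line search (1.3) is always convergent exactly when $2p>3a-1$, and (1.4) gives its worst-case complexity exponent. With the factor $\alpha^2$, the power of $\|d_k\|$ must exceed $5/2$, and the best choice is 3 rather than 4. The optimal complexity and guaranteed linear convergence under strong convexity are obtained only by keeping $\|d_k\|^2$ and lowering the power of $\alpha$ below $5/3$, for example with the decrease $\delta\alpha^{3/2}\|d_k\|^2$.

These are worst-case results. The examples depend on the parameters of the method, and we do not claim that they are twice differentiable. The new line searches have not been tested numerically.
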